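# Leave-Pair-Out Cross-Validation Asymptotically Reproduces the Maximized Empirical AUC for Smooth Biomarker Distributions in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The maximized empirical area under the receiver operating characteristic curve (AUC) overstates the performance of a fitted linear biomarker combination. Leave-pair-out cross-validation is a recommended remedy. We show that in a typical large sample it has virtually no effect. Suppose that the number of biomarkers is fixed, the two classes have comparable sizes and positive, smooth, light-tailed densities, and each fit is a global maximizer. With probability tending to one, the leave-pair-out estimate from $n$ subjects is within $n^{-2}$ times a power of $\log n$ of the maximized empirical AUC. If the population AUC has a unique nondegenerate maximizer, the optimism has order $1/n$. For $m\le n/(\log n)^k$ with $k$ large, leave-$m$-out cross-validation then passes from missing the optimism entirely to estimating it consistently at $m=n^{2/3}$, up to logarithmic factors. The stratified jackknife has the same threshold. For uninformative biomarkers, the correction becomes non-negligible at $m=n^{1/3}$, again up to logarithms. In that case the leave-pair-out estimate is exactly unbiased, yet it exceeds $1/2$ with probability tending to one, and its mean squared error is of larger order than that of the uncorrected estimate. If the density conditions hold for all sub-panels, leave-pair-out cross-validation selects every biomarker with probability tending to one.

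*Key words and phrases:* biomarker selection, cross-validation, jackknife, maximum rank correlation, optimism, receiver operating characteristic curve

## 1. Introduction

A diagnostic score is often built by choosing the linear combination of biomarkers that maximizes the empirical AUC (Pepe et al., 2006). The coefficient is the maximum rank correlation estimator of Han (1987), which is root-$n$ consistent and asymptotically normal under regularity conditions (Sherman, 1993). Chen and Huang (preprint) developed fast algorithms for this estimator and its variance. They left two problems open: estimating the performance of the fitted combination, and choosing which biomarkers to combine. For the first they pointed to cross-validation, with computing cost as the obstacle.

There are good reasons to expect cross-validation to work. For smooth likelihood estimators, leaving one observation out asymptotically supplies Akaike's correction for overfitting (Stone, 1977). For the AUC, the natural version leaves out one case and one control. It is exactly unbiased for the mean performance of a fit to the remaining subjects, and it has been recommended on empirical grounds (Airola et al., 2011; Smith et al., 2014; Montoya Perez et al., 2019). Huang et al. (2011) advocated cross-validation, together with an analytic approximation to it, for evaluating and selecting AUC-maximizing combinations.

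In this article, we show that there is also a statistical obstacle. We consider a fixed number of biomarkers with smooth, positive, light-tailed densities, and classes of comparable size. The influence function of the global AUC maximizer suggests that deleting a subject moves it by about $1/n$. In fact, with probability tending to one, no deletion of a case–control pair moves it by more than about $n^{-2}$. The leave-pair-out estimate therefore reproduces the apparent AUC, and its unbiasedness comes from rare samples in which it overcorrects heavily. We also determine, up to logarithmic factors, how many subjects must be left out for a correction to appear. The answer is $n^{2/3}$ when the optimal combination is unique and nondegenerate, and $n^{1/3}$ when the biomarkers are uninformative.

The closest earlier results concern the stability of empirical risk minimization. Kearns and Ron (1999) gave conditions under which leave-one-out is not much worse than the training error. Over a finite class with a unique best rule, the minimizer typically ignores a deletion (Kutin and Niyogi, 2002), but then there is essentially no optimism to correct. Caponnetto and Rakhlin (2006) showed that the set of $o(n^{-1/2})$-minimizers over a Donsker class has vanishing diameter. That does not distinguish the movement of order $1/n$, which cross-validation needs, from no movement. Nachum et al. (2025) showed how rare instability inflates the mean squared error of cross-validation for the majority rule. Shao and Wu (1989) showed that nonsmooth estimators can require large deletions in the jackknife. The picture of a maximizer that moves only by jumps is familiar from Brownian motion with parabolic drift (Groeneboom, 1989) and cube-root asymptotics (Kim and Pollard, 1990). Here this behavior governs the cross-validation of an asymptotically linear estimator, and we establish it down to the scale of individual pairs.

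Section 2 states the main results, and Section 3 applies them to uninformative biomarkers and biomarker selection. Section 4 discusses their scope. The assumptions and all proofs are in the Appendix.

## 2. Cross-Validation of the Empirical AUC Maximizer

Let $X_1,\dots,X_{n_1}$ be the biomarkers of the cases and $W_1,\dots,W_{n_0}$ those of the controls. They are independent random samples from densities $f$ and $g$ on $\mathbb R^d$, with $d\ge2$ fixed. Write $n=n_1+n_0$ and suppose that $n_1/n\to\rho\in(0,1)$. A cohort study reduces to this set-up by conditioning on disease status. For $b$ in the unit sphere $\mathcal B$, define

$$U(b)=\sum_{i,j}I(b^TX_i>b^TW_j),\qquad \widehat A(b)=\frac{U(b)}{n_1n_0},\qquad A(b)=\Pr(b^TX>b^TW).$$

Let $\widehat\beta$ be a maximizer of $\widehat A$, chosen by any measurable rule.

A hold-out set $S$ consists of $m_1$ cases and $m_0$ controls. We write $m=m_1+m_0$ and keep $m_1/m_0$ bounded away from zero and infinity. Let $\widehat A_S$ be the empirical AUC within $S$, and let $\widehat\beta_{-S}$ be the maximizer computed from the other subjects alone. With "ave" denoting the average over all hold-out sets, put

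$$\mathrm{CV}_m=\operatorname{ave}\widehat A_S(\widehat\beta_{-S}),\qquad \Delta_m=\widehat A(\widehat\beta)-\mathrm{CV}_m,\qquad \widehat\Sigma_m=\frac{n^2}{m}\operatorname{ave}(\widehat\beta_{-S}-\widehat\beta)^{\otimes2}.$$

Thus $\mathrm{CV}_2$ is the leave-pair-out estimate, $\Delta_m$ is the correction made by cross-validation, and $\widehat\Sigma_m$ is the delete-$m$ jackknife estimate of the variance of $\sqrt n\,\widehat\beta$. When $n_1/m_1=n_0/m_0$ is an integer, $\mathrm{CV}_m$ is stratified cross-validation with $n/m$ folds, averaged over all partitions.

Assumption 1 in the Appendix asks that $f$ and $g$ be positive, smooth and light-tailed. It holds for every finite mixture of nonsingular normal distributions, including both simulation scenarios of Chen and Huang. Assumption 2 asks that $A$ have a unique maximizer $\beta_0$ with nonsingular Hessian on the sphere. Throughout, $L_n=(\log n)^k$, where $k$ is a sufficiently large constant.

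### 2.1 Small Hold-Out Sets

The key fact is that the empirical AUC falls away from its maximum at least like the square root of the distance. Let

$$\omega(r)=\max(nr^{1/2},\,n^{3/2}r^2).$$

**Proposition 1.** *Suppose that Assumption 1 holds. There is a constant $C$ such that, for every integer $1\le K\le n^{1/6}/L_n$, with probability at least $1-C(\log n)/K$, every maximizer $\widehat\beta$ and every $b\in\mathcal B$ satisfy*

$$\omega(\|b-\widehat\beta\|)\le L_nK\{K+U(\widehat\beta)-U(b)\}.\tag{2.1}$$

To prove this, we move each case slightly, by an amount determined by the controls with nearly the same score. The move hardly changes the likelihood of the sample, but it adds a prescribed narrow peak to $U$. Different peak heights send the samples that have a near tie to disjoint sets, so such samples must be rare. This counting step follows the idea of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Chatterjee (2019) also uses small perturbations of the data to obtain anti-concentration. The new ingredient is a perturbation that acts locally on the degenerate part of a $U$-process.

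**Theorem 1.** *Suppose that Assumption 1 holds. Let $m_*=n^{1/3}$, or let $m_*=n^{2/3}$ if Assumption 2 also holds. If $m\le m_*/L_n$, then with probability tending to one:*

1. *$\|\widehat\beta_{-S}-\widehat\beta\|\le L_nn^{-2}$ for all but a fraction $n^{-10}$ of the hold-out sets, and hence for all of them when $m=2$;*
2. *$|\Delta_m|\le L_nn^{-2}$;*
3. *$\|\widehat\Sigma_m\|\le L_nn^{-2}$.*

*If each fit is only required to come within $\tau=\tau_n$ pairs of the maximal number of correctly ordered pairs, statements 1 and 2 hold with the bound $L_n(1+\tau)^2n^{-2}$.*

### 2.2 Large Hold-Out Sets

Let $\alpha_1(x;b)=\Pr(b^Tx>b^TW)$ and $\alpha_0(w;b)=\Pr(b^TX>b^Tw)$. With $\nabla$ denoting differentiation in $b$, set

$$V(b)=\rho^{-1}\operatorname{Var}\{\nabla\alpha_1(X;b)\}+(1-\rho)^{-1}\operatorname{Var}\{\nabla\alpha_0(W;b)\}.$$

Hessians at $b$, and their inverses, are taken on the tangent space $b^\perp$. Under Assumption 2, define

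$$H=-\nabla^2A(\beta_0),\qquad \kappa=\operatorname{tr}\{H^{-1}V(\beta_0)\},\qquad \Sigma_0=H^{-1}V(\beta_0)H^{-1}.$$

Here $\Sigma_0$ is the asymptotic variance of $\sqrt n(\widehat\beta-\beta_0)$.

When $f=g$, let $G$ be the centered Gaussian process on $\mathcal B$ with covariance $\{\rho(1-\rho)\}^{-1}\operatorname{Cov}\{\alpha_1(X;b),\alpha_1(X;b')\}$. Lemma 4 shows that, almost surely, $G$ has a unique maximizer $b_G$ and $H_G=-\nabla^2G(b_G)$ is positive definite.

**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) Under Assumption 2, $n\mathrm E\{\widehat A(\widehat\beta)-A(\widehat\beta)\}\to\kappa>0$, and $n\mathrm E\Delta_m\to\kappa$ whenever $m=o(n)$.*

*(b) Under Assumption 2, if $L_nn^{2/3}\le m\le n/L_n$, then $n\Delta_m\xrightarrow{p}\kappa$. If also $m_1/m\to\rho$, then $\widehat\Sigma_m\xrightarrow{p}\Sigma_0$.*

*(c) If $f=g$ and $L_nn^{1/3}\le m\le n/L_n$, then $\sqrt n\,\Delta_m\xrightarrow{d}\operatorname{tr}\{H_G^{-1}V(b_G)\}$, which is almost surely positive.*

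Both exponents in Theorem 1 are therefore sharp. Under Assumptions 1 and 2, the results can be summarized as follows.

| Hold-out size | Limit of $n\mathrm E\Delta_m$ | Limit in probability of $n\Delta_m$ | Limit in probability of $\widehat\Sigma_m$ |
|---|---|---|---|
| $2\le m\le n^{2/3}/L_n$ | $\kappa$ | $0$ | $0$ |
| $L_nn^{2/3}\le m\le n/L_n$, with $m_1/m\to\rho$ | $\kappa$ | $\kappa$ | $\Sigma_0$ |

A study of bias alone cannot tell the two regimes apart.

## 3. Applications

### 3.1 Uninformative Biomarkers

Under Assumption 2, the optimism is smaller than the standard error of the empirical AUC. When the biomarkers carry no information, the two have the same order, and the failure becomes a first-order one.

**Corollary 1.** *Suppose that Assumption 1 holds and $f=g$, so that every combination has AUC $1/2$. Then $\mathrm E(\mathrm{CV}_2)=1/2$, but*

$$\sqrt n(\mathrm{CV}_2-1/2)\xrightarrow{d}\max_bG(b),\qquad \Pr(\mathrm{CV}_2>1/2)\to1.$$

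*Moreover, for large $n$,*

$$\mathrm E(\mathrm{CV}_2-1/2)^2\ge n^{-5/6}/L_n,\qquad\text{whereas}\qquad \mathrm E\{\widehat A(\widehat\beta)-1/2\}^2=O(n^{-1}).$$

For example, take standard normal biomarkers. The correlation function of $G$ is $(6/\pi)\arcsin(b^Tb'/2)$, whose power series has nonnegative coefficients and linear term $(3/\pi)b^Tb'$. Evaluate $G$ at the maximizer of its linear component. This shows that the standardized limit is stochastically at least $(3/\pi)^{1/2}\chi_d+(1-3/\pi)^{1/2}N(0,1)$, with independent terms. With eight biomarkers of pure noise, the leave-pair-out AUC thus exceeds the one-sided 5% Mann–Whitney critical value with limiting probability above 0.9.

### 3.2 Biomarker Selection

In a regular parametric model, Akaike's criterion retains one useless variable with limiting probability $\Pr(\chi_1^2>2)\approx0.16$, and leave-one-out selection behaves similarly (Stone, 1977; Shao, 1993). For the AUC maximizer, the limiting probability is one.

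**Corollary 2.** *Suppose that Assumption 1 holds for every panel of two or more of the $d$ biomarkers, and that $m\le n^{1/3}/L_n$. With probability tending to one, $\mathrm{CV}_m$ is strictly larger for the full panel than for every nonempty proper sub-panel.*

The conclusion does not depend on which biomarkers, if any, are informative.

## 4. Discussion

We have shown that, for smooth distributions in fixed dimension, faster computation of the global maximizer cannot make leave-pair-out cross-validation an effective correction. Under Assumption 2, repeated stratified cross-validation does estimate the optimism consistently when the number of folds lies between $L_n$ and $n^{1/3}/L_n$. The negative results do not apply to five-fold or ten-fold cross-validation.

Several questions remain. The results are asymptotic and the logarithmic factors are not optimized, so they do not measure the effect at a given sample size. We have not treated $m$ within a logarithmic factor of the thresholds, or a growing number of biomarkers. The results also concern global and nearly global maximizers. A heavily smoothed objective, or an algorithm that stops at a poor local optimum, defines a different estimator.

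## Appendix

## A. Technical Proofs

**Assumption 1.** *Each $h\in\{f,g\}$ is positive and four times continuously differentiable. For some $C,\nu>0$, we have $h(x)\le C\exp(-\|x\|^\nu)$, and every partial derivative of $h$ of order at most four is bounded in absolute value by $C(1+\|x\|)^Ch(x)$.*

**Assumption 2.** *The function $A$ has a unique maximizer $\beta_0$ on $\mathcal B$, and $-\nabla^2A(\beta_0)$ is positive definite on $\beta_0^\perp$.*

Below, $n$ is large, $C$ is a constant and $L$ is a power of $\log n$. Both may change from line to line, but neither depends on the directions, radii, perturbation sizes or hold-out sets considered, nor on $K$ or $\tau$. The power $L_n$ is chosen last.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-a})$ for every $a$, uniformly in these parameters. Intersections of polynomially many such events hold w.o.p. In particular, w.o.p. all observations have norm at most $M_n=(\log n)^{2/\nu}$. Fix an $n^{-3}$-net $\mathcal N\subset\mathcal B$ of polynomial size.

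### A.1 Preliminary Lemmas

Let $q$ be the density of $X-W$. The functions $f,g,q$ and their derivatives up to order four are bounded by $C\exp(-\|x\|^\nu/C)$. Hence their one-dimensional projections have uniformly bounded densities and derivatives. Define

$$p(b)=\int_{b^\perp}q(y)\,dy,\qquad p_0=\min_bp(b)>0,\qquad \varphi(b)=p(b)\,b.$$

Since $\|\varphi(b)-\varphi(b')\|^2=\{p(b)-p(b')\}^2+p(b)p(b')\|b-b'\|^2$,

$$\|\varphi(b)-\varphi(b')\|\ge p_0\|b-b'\|.\tag{A.1}$$

In $\alpha_1(x;b)=\int_{b^Ty>0}g(x-y)\,dy$, a rotation of $y$ moves the dependence on $b$ into the argument of $g$. Thus the derivatives of $\alpha_1$ in $b$, up to order four, are bounded by $C(1+\|x\|)^4$. The same holds for $\alpha_0$.

**Lemma 1.** *Let $\xi_1,\dots,\xi_k$ and $\xi'_1,\dots,\xi'_l$ be independent random samples, each from $f$ or $g$, with $k,l\le n$. Suppose that $|h|\le C$, and that $\mathrm E|h(x,\xi_1')|\le\pi$ and $\mathrm E|h(\xi_1,x)|\le\pi$ for $\|x\|\le M_n$. Put $h^\circ(x,w)=h(x,w)-\mathrm Eh(x,\xi_1')-\mathrm Eh(\xi_1,w)+\mathrm Eh$. Then w.o.p.*

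$$\Big|\sum_{i,j}h^\circ(\xi_i,\xi'_j)\Big|\le L\{1+(kl\pi)^{1/2}\},\tag{A.2}$$

$$\Big|\sum_{i,j}\{h(\xi_i,\xi'_j)-\mathrm Eh\}\Big|\le L(1+n\pi^{1/2}+n^{3/2}\pi).\tag{A.3}$$

*Bound (A.2) also holds for $\sum_{i\ne j}h^\circ(W_i,W_j)$, with $k=l=n_0$.*

*Proof.* Set $h$ to zero when either argument has norm above $M_n$. W.o.p. this changes the sums by at most one, and the bounds involving $\pi$ then hold for all $x$.

Theorem 3.3 of Giné et al. (2000) bounds $\Pr(|\sum h^\circ|\ge x)$ by

$$C\exp\big[-C^{-1}\min\{(x/B_1)^2,\ x/B_2,\ (x/B_3)^{2/3},\ (x/B_4)^{1/2}\}\big].$$

Here $B_1^2=kl\,\mathrm E(h^\circ)^2$, the operator norm $B_2$ is at most $B_1$, and $B_4=\sup|h^\circ|$. Also, $B_3^2$ is at most $k+l$ times the largest second moment of $h^\circ$ given one argument. All four quantities are at most $C\{1+(kl\pi)^{1/2}\}$, which gives (A.2). Hoeffding's inequality for the two linear terms of the Hoeffding decomposition then gives (A.3).

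Finally, the tail of a $U$-statistic at $x$ is at most $C$ times that of its decoupled version at $x/C$ (de la Peña and Montgomery-Smith, 1995). This gives the last claim. □

For any subsample $S$ containing both classes, write

$$\widehat A_S=\bar A_S+R_S,\qquad \bar A_S=A+\varepsilon_S,$$

where $\varepsilon_S$ is the sum of the two within-class averages of $\alpha_y(\cdot\,;b)-A(b)$ over $S$. We omit the subscript for the full sample.

**Lemma 2.** *The following hold w.o.p., simultaneously for all $b,b'\in\mathcal B$ and $r>0$.*

*(a) At most $L(1+n^2r)$ of the indicators $I(b'^TX_i>b'^TW_j)$ are nonconstant on $\{b':\|b'-b\|\le r\}$.*

*(b) For a fixed set of $k$ subjects of class $y$, the average of $\alpha_y(\cdot\,;b)-A(b)$ and its derivatives up to order three are bounded by $Lk^{-1/2}$.*

*(c) For a fixed subsample $S$ of $k$ cases and $l$ controls, $kl\,|R_S(b)-R_S(b')|\le L\{1+(kl\|b-b'\|)^{1/2}\}$.*

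*Proof.* For (a), it suffices to take $b\in\mathcal N$ and dyadic $r\ge n^{-3}$. Every pair being counted satisfies $|b^T(X_i-W_j)|\le2M_nr$. Apply (A.3) to the indicator of this condition, with $\pi=Lr$.

For (b), truncate at $M_n$ and apply Hoeffding's inequality on $\mathcal N$. The bound on fourth derivatives extends the result to $\mathcal B$.

For (c), first take $b,b'\in\mathcal N$. Apply (A.2) to the difference of the two indicators, with $\pi=L\|b-b'\|+n^{-10}$. Moving any point to a nearest net point changes at most $L$ indicators, by (a), and changes $\bar A_S$ by at most $Ln^{-3}$. □

**Lemma 3.** *Let $\xi_1,\dots,\xi_k$, $k\le n$, be a random sample from $h\in\{f,g\}$. Let $T$ be a diffeomorphism of $\mathbb R^d$, and put $\lambda(x)=h(Tx)|\det T'(x)|/h(x)$. Suppose that $\|Tx-x\|\le1$ and $|\lambda(x)-1|\le(\log n)^{-2}$ for $\|x\|\le M_n$, and that*

$$n\mathrm E[\{\lambda(\xi_1)-1\}^2I(\|\xi_1\|\le M_n)]\le(\log n)^{-4}.$$

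*Then $\prod_i\lambda(\xi_i)\ge1/2$ w.o.p. If $E$ is a set of samples on which this inequality holds, and $TE$ is its image when $T$ is applied to each observation, then $\Pr(TE)\ge\Pr(E)/2$.*

*Proof.* By Brouwer's fixed point theorem, $T$ maps the ball of radius $M_n$ onto a set containing the ball of radius $M_n-1$. Therefore $\{\lambda(\xi_1)-1\}I(\|\xi_1\|\le M_n)$ has mean $O(n^{-a})$ for every $a$. Use $\log\lambda\ge(\lambda-1)-(\lambda-1)^2$ and Bernstein's inequality to obtain $\sum_i\log\lambda(\xi_i)\ge-1/2$ w.o.p. The last claim follows from the change of variables $\Pr(TE)=\mathrm E\{I_E\prod_i\lambda(\xi_i)\}$. □

**Lemma 4.** *Let $\mu=1$ under Assumption 2, and let $\mu=n^{-1/2}$ if $f=g$. The following holds w.o.p. in the first case, and with probability tending to one in the second. The derivatives of $\bar A$ of orders one to three are bounded by $L\mu$, and $\bar A$ has a maximizer $\bar\beta$ such that*

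$$\bar A(\bar\beta)-\bar A(b)\ge\frac{\mu\|b-\bar\beta\|^2}{\log n}\quad(b\in\mathcal B),\qquad \|\widehat\beta-\bar\beta\|\le L(\mu n)^{-2/3}.\tag{A.4}$$

*If $f=g$, then $\sqrt n(\bar A-1/2)\xrightarrow{d}G$ in $C^2(\mathcal B)$, and $G$ almost surely has a unique maximizer with negative definite Hessian.*

*Proof.* The derivative bounds follow from Lemma 2(b). Functions with a unique nondegenerate maximizer form an open set in $C^2(\mathcal B)$, and their quadratic growth constants are locally bounded below. Under Assumption 2, this and Lemma 2(b) give the first inequality in (A.4).

Suppose that $f=g$. The function $\alpha_y$ and its first two derivatives are Lipschitz in $b$, with square-integrable Lipschitz constants. The central limit theorem for Lipschitz processes (Jain and Marcus, 1975) gives convergence to $G$ in $C^2(\mathcal B)$.

The location score $s=-f'/f$ has finite, nonsingular variance. Differentiating $\Pr\{b^T(X+z)>b^TW\}$ at $z=0$ gives $\mathrm E\{\alpha_1(X;b)s(X)\}=\varphi(b)$. Gaussian regression on the score therefore yields $G=G_0+\zeta^T\varphi$, where $\zeta$ is nonsingular normal and independent of $G_0$.

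Given $G_0$, the function $F(z)=\max_b\{G_0(b)+z^T\varphi(b)\}$ is convex and Lipschitz. By Alexandrov's theorem it has a second-order expansion at almost every point, and so almost surely at $\zeta$. For any maximizer $b_G$ of $G$, its gradient there is $\varphi(b_G)$. Hence, for some finite random $B>0$ and all $b,z$,

$$G(b)+z^T\varphi(b)\le F(\zeta+z)\le G(b_G)+z^T\varphi(b_G)+B\|z\|^2.$$

Take $z=\{\varphi(b)-\varphi(b_G)\}/(2B)$ and use (A.1). This gives $G(b_G)-G(b)\ge p_0^2\|b-b_G\|^2/(4B)$, which proves the claim about $G$. The first inequality in (A.4) follows by weak convergence.

In either case, let $r=\|\widehat\beta-\bar\beta\|$. Since $\widehat A(\widehat\beta)\ge\widehat A(\bar\beta)$, Lemma 2(c) gives $\mu r^2\le L(r^{1/2}/n+n^{-2})$. This implies the second inequality. □

### A.2 Proof of Proposition 1

Fix a smooth, compactly supported function $\psi$ on $\mathbb R$ such that

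$$\psi(0)=1,\qquad \int v^k\psi(v)\,dv=0\quad(k=0,1,2),\qquad \psi\ge-\frac{p_0}{4\max_bp(b)}.$$

To construct it, take a smooth, compactly supported $\psi_0\ge0$ with $\psi_0(0)=1$. Take smooth $\chi_k$ supported in $[1,2]$ with $\int v^l\chi_k=I(k=l)$ for $k,l\le2$. Then subtract $\sum_k(\int v^k\psi_0)B^{-k-1}\chi_k(\cdot/B)$ from $\psi_0$, with $B$ large.

For $c\in\mathcal B$ and $n^{-2}\le r\le n^{-1/3}$, define

$$u(s)=\sum_j\psi\Big(\frac{s-c^TW_j}{r}\Big),\qquad T_tx=x+t\,u(c^Tx)\,c,\qquad \Psi(b)=b^Tc\int_{b^\perp}\psi\Big(\frac{c^Ty}{r}\Big)q(y)\,dy.$$

The nonrandom function $\Psi$ is a peak of width $r$ at $c$. More precisely, there are constants $0<c_1<1<c_2$ such that

$$\Psi(b)\ge3p_0/4\ \text{ if }\|b-c\|\le c_1r,\qquad \Psi(b)\le p_0/4\ \text{ if }\|b-c\|>c_2r.\tag{A.5}$$

For the first bound, $y\perp b$ implies $|c^Ty|\le c_1r\|y\|$, so $\psi(c^Ty/r)\ge1-Cc_1\|y\|$. The second bound follows from the lower bound on $\psi$ when $b^Tc\le0$. When $b^Tc>0$, the projection of $c$ on $b^\perp$ has length at least $\|b-c\|/\sqrt2$. The integrand is then supported in a slab of width $C/c_2$, so $|\Psi(b)|\le C/c_2$.

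Let $U_t$ denote $U$ after $T_t$ has been applied to every case, with the controls unchanged.

**Lemma 5.** *There is a power $\Lambda$ of $\log n$ such that, for $0\le t\le r^{1/2}/(n\Lambda)$, the following hold w.o.p. The map $T_t$ is a diffeomorphism, its likelihood ratio satisfies $\prod_i\lambda(X_i)\ge1/2$, and*

$$\max_{b\in\mathcal N}|U_t(b)-U(b)-n_1n_0t\Psi(b)|\le\eta:=L\{(nr^{1/2})^{1/2}+n^{5/6}r^{1/2}\}.\tag{A.6}$$

*Proof.* We first record three properties of the controls, each of which holds w.o.p.

Put $a=1+(nr)^{1/2}$. The variables $\psi\{(s-c^TW)/r\}$ and $\psi'\{(s-c^TW)/r\}$ are bounded, with means $O(r^2)$ and variances $O(r)$. Also $nr^2\le a$. Bernstein's inequality on a fine grid of $s$, followed by interpolation, gives

$$\sup|u|+r\sup|u'|\le La.\tag{A.7}$$

Thus $t\sup|u|$ and $tr\sup|u'|$ are at most $\delta:=L(r^{1/2}/n+r/n^{1/2})$.

Second, Bernstein's inequality shows that, for every $b\in\mathcal N$, each interval of length $2\delta$ contains at most $L(1+n\delta)$ of the scores $b^TW_j$.

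Third, consider the bounded kernel

$$h_b(w,w')=\int_{b^Tx=b^Tw'}\psi\Big(\frac{c^T(x-w)}r\Big)f(x)\,dx.$$

If $g_b$ is the density of $b^TW$, then

$$\mathrm Eh_b(W,w')=\int_{b^Tx=b^Tw'}\mathrm E\psi\Big(\frac{c^T(x-W)}r\Big)f(x)\,dx,$$

$$\mathrm Eh_b(w,W)=\int_{\mathbb R^d}\psi\Big(\frac{c^T(x-w)}r\Big)f(x)g_b(b^Tx)\,dx.$$

Both are $O(r^4)$, by Taylor expansion in the direction $c$ and the vanishing moments of $\psi$. The corresponding means of $|h_b|$ are $O(r)$. By Lemma 1,

$$\sum_{j\ne k}h_b(W_j,W_k)=O\{n^2r^4+L(1+nr^{1/2})\}.$$

On the diagonal, $b^Tc\,\mathrm Eh_b(W_1,W_1)=\Psi(b)$. Hoeffding's inequality and $r\le n^{-1/3}$ now give

$$\max_{b\in\mathcal N}\Big|b^Tc\sum_{j,k}h_b(W_j,W_k)-n_0\Psi(b)\Big|\le Ln^{5/6}.\tag{A.8}$$

Condition on controls with these three properties. Since $ta/r\le2/\Lambda$, a large $\Lambda$ ensures $t\sup|u'|\le1/2$, so $T_t$ is a diffeomorphism. For $\|x\|\le M_n$, Assumption 1 gives

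$$|\lambda(x)-1|\le Lt\{|u(c^Tx)|+|u'(c^Tx)|\}\le Lta/r\le L/\Lambda.$$

The score $c^TX$ lies in the support of $u$ with probability at most $C\min(1,nr)$, and $a^2\min(1,nr)\le4nr$. The second-moment quantity in Lemma 3 is therefore at most $Ln^2t^2/r\le L/\Lambda^2$. Lemma 3 applies when $\Lambda$ is large.

It remains to prove (A.6). Write $U_t(b)-U(b)=\sum_iZ(X_i)$, where

$$Z(x)=\sum_k\{I(b^TT_tx>b^TW_k)-I(b^Tx>b^TW_k)\}.$$

We have $|Z|\le L(1+n\delta)$ and $\mathrm E|Z(X)|\le Cn\delta$. By Bernstein's inequality, w.o.p. the sum differs from its conditional mean by at most

$$L(1+n\delta^{1/2}+n^{3/2}\delta).\tag{A.9}$$

To compute that mean, fix a threshold $y$ and write $x=z+sb$ with $z\perp b$. The map $s\mapsto b^TT_t(z+sb)$ is increasing. It equals $y$ at a point $s_z$ with $|y-s_z|\le\delta$, and

$$y-s_z=t\,b^Tc\;u\{c^T(z+yb)\}+O(\delta^2/r).$$

The bounds on $f$ and its gradient then give

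$$\begin{aligned}\Pr(b^TT_tX>y)-\Pr(b^TX>y)&=\int_{b^\perp}\int_{s_z}^yf(z+sb)\,ds\,dz\\&=t\,b^Tc\int_{b^Tx=y}u(c^Tx)f(x)\,dx+O(\delta^2/r).\end{aligned}$$

Sum over $y=b^TW_k$ and use (A.8). The conditional mean of $U_t(b)-U(b)$ is

$$n_1n_0t\Psi(b)+O(Ln^{5/6}r^{1/2}+n^2\delta^2/r).$$

Finally,

$$n^2\delta^2/r\le L(1+nr),\quad n\delta^{1/2}\le L(n^{1/2}r^{1/4}+n^{3/4}r^{1/2}),\quad n^{3/2}\delta\le L\{(nr)^{1/2}+nr\}.$$

For $n^{-2}\le r\le n^{-1/3}$, each of these is bounded by an expression of the form $\eta$. Together with (A.9), this proves (A.6). □

We now prove the proposition. Let $b^*$ maximize $U$ on $\mathcal N$, with ties broken in a fixed order.

*Step 1: small distances.* Put $t_k=kr^{1/2}/(n\Lambda K)$ for $k=1,\dots,K$, and let

$$\gamma=n_1n_0t_1p_0/2\ge nr^{1/2}/(LK).$$

There is a power $L_0$ of $\log n$ such that $\eta\le\gamma/10$ whenever $nr^{1/2}\ge L_0K^2$ and $K\le n^{1/6}/L_0$. Take such an $r\le n^{-1/3}$.

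Let $Q_c$ and $Q_c^+$ be the sets of net points within distance $c_1r$ and $c_2r$ of $c$, respectively, and define

$$D_c=\max_{Q_c}U-\max_{\mathcal N\setminus Q_c^+}U.$$

Let $E_c$ be the event that $0\le D_c\le\gamma/2$ and that the conclusions of Lemma 5 hold for $t_1,\dots,t_K$. Let $E_{c,k}$ be its image when $T_{t_k}$ is applied to the cases. These images have three properties.

- By Lemma 3, applied conditionally on the controls, $\Pr(E_{c,k})\ge\Pr(E_c)/2$.
- On $E_{c,k}$, (A.5) and (A.6) give $D_c\ge k\gamma-2\eta>0$. Hence $b^*\in Q_c^+$.
- The images are disjoint. Suppose that two samples in $E_c$, with objectives $U$ and $U'$, have the same image under $t_k$ and $t_l$, respectively, where $k>l$. By (A.6), $|U'-U-(k-l)n_1n_0t_1\Psi|\le2\eta$ on $\mathcal N$. The second sample then has $D_c\ge\gamma-4\eta>\gamma/2$, a contradiction.

It follows that

$$\Pr(E_c)\le\frac2K\Pr(b^*\in Q_c^+).$$

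Let $c$ range over a maximal $c_1r$-separated subset of $\mathcal B$. The sets $Q_c$ cover $\mathcal N$, and each point belongs to at most $C$ of the sets $Q_c^+$. Thus $\sum_c\Pr(E_c)\le C/K$.

Suppose that some $b\in\mathcal N$ has $\|b-b^*\|>(c_1+c_2)r$ and $U(b^*)-U(b)\le\gamma/2$. Then $0\le D_c\le\gamma/2$ for any $c$ with $b^*\in Q_c$. There are only polynomially many centers, so with probability at least $1-C/K$,

$$U(b^*)-U(b)\ge\frac{nr^{1/2}}{LK}\quad\text{for all }b\in\mathcal N\text{ with }\|b-b^*\|>(c_1+c_2)r.\tag{A.10}$$

*Step 2: large distances.* Let $n^{-1/3}\le r\le2$. Put $K'=\lceil K/r\rceil$ and $s_k=kn^{-1/2}/(\Lambda K')$ for $k\le K'$. Let $e$ be a coordinate vector or its negative. After enlarging $\Lambda$ if necessary, Lemma 3 applies to the translation of the cases by $s_ke$. Our bound on $K$ ensures $s_1\ge1/n$.

This translation changes $A(b)$ by $s_ke^T\varphi(b)+O(s_k^2)$. Apply (A.3) with $\pi=Cs_k$. W.o.p., for all $k$ and all $b\in\mathcal N$, the translation changes $U(b)$ by

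$$n_1n_0s_ke^T\varphi(b)+O(Ln^{3/2}s_k).\tag{A.11}$$

Put $v=p_0r/(2\sqrt d)$ and $\gamma'=n_1n_0s_1v/2\ge n^{3/2}r^2/(LK)$. For an integer $j$, define

$$D_{e,j}=\max_{b\in\mathcal N:\ e^T\varphi(b)\ge(j+1)v}U(b)-\max_{b\in\mathcal N:\ e^T\varphi(b)\le jv}U(b).$$

Both sets are nonempty for at most $C/r$ pairs $(e,j)$.

Since $v\ge n^{-1/3}/C$, (A.11) shows that translation by $s_ke$ increases $D_{e,j}$ by at least $k\gamma'$. Consider the event that $0\le D_{e,j}\le\gamma'/2$ and that (A.11) and the likelihood ratio bounds hold for all $k$. Its $K'$ translates are disjoint, because two samples with a common image differ by one of these translations. Its probability is therefore at most $2/K'$.

If $b\in\mathcal N$ and $\|b-b^*\|\ge r$, then (A.1) gives $e^T\{\varphi(b^*)-\varphi(b)\}\ge2v$ for some $e$. For $j=\lceil e^T\varphi(b)/v\rceil$, we have $0\le D_{e,j}\le U(b^*)-U(b)$. A union bound shows that, with probability at least $1-C/K$,

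$$U(b^*)-U(b)\ge\frac{n^{3/2}r^2}{LK}\quad\text{for all }b\in\mathcal N\text{ with }\|b-b^*\|\ge r.\tag{A.12}$$

*Step 3: all distances.* Apply (A.10) and (A.12) to the $O(\log n)$ admissible radii $2^jn^{-1/3}$, $j\in\mathbb Z$. Any distance $x$ too small to be covered has $\omega(x)\le LK^2$. Hence, with probability at least $1-C(\log n)/K$,

$$\omega(\|b-b^*\|)\le LK\{K+\max U-U(b)\}\qquad(b\in\mathcal N).$$

Rounding to the net changes $U$ by at most $L$, and $\omega(x+y)\le4\omega(x)+4\omega(y)$. The inequality therefore extends to all $b\in\mathcal B$. In particular, $\omega(\|\widehat\beta-b^*\|)\le LK^2$. The triangle inequality now gives (2.1). □

### A.3 Proof of Theorem 1

Write $m_*=(\mu n)^{2/3}$, with $\mu=n^{-1/2}$ in general and $\mu=1$ when Assumption 2 is used. Put $\omega_\mu(r)=\max(nr^{1/2},\mu n^2r^2)$. In this proof, $\widehat\beta$ is an exact maximizer.

First, (2.1) holds with $\omega_\mu$ in place of $\omega$. Only the case $\mu=1$ needs an argument. Let $r=\|b-\widehat\beta\|$, and let $L_1$ be a large power of $\log n$. If $r\le L_1n^{-2/3}$, then $n^2r^2\le Lnr^{1/2}$. Otherwise, (A.4) and Lemma 2(c) give

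$$U(\widehat\beta)-U(b)\ge U(\bar\beta)-U(b)\ge n^2r^2/L.$$

Next we bound the effect of deleting a fixed $S$. Within class $y$, the full average minus the retained average equals $m_y/n_y$ times the held-out average minus the retained average. By Lemma 2(b), w.o.p.

$$e_S:=\bar A-\bar A_{S^c}\quad\text{has derivatives up to order three bounded by }Lm^{1/2}/n.\tag{A.13}$$

The deleted pairs form two rectangular arrays, each with at most $mn$ entries. The normalizing factors of $R$ and $R_{S^c}$ differ by $O(m/n^3)$. Apply Lemma 2(c) to the two arrays and to $S^c$. W.o.p., whenever $\|b-b'\|=r$,

$$n^2\big|(\widehat A-\widehat A_{S^c})(b)-(\widehat A-\widehat A_{S^c})(b')\big|\le L\{nm^{1/2}r+(mnr)^{1/2}+1\}.\tag{A.14}$$

Call $S$ *good* if (A.13) and (A.14) hold and Lemma 2(b) and (c) hold for $S$ and $S^c$. By Markov's inequality, w.o.p. all but a fraction $n^{-10}$ of the hold-out sets are good.

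We have $\omega_\mu(r)\ge(nr^{1/2})^{2/3}(\mu n^2r^2)^{1/3}=nm_*^{1/2}r$. The right side of (A.14) is therefore at most $L\{1+(m/m_*)^{1/2}\omega_\mu(r)\}$.

Let $S$ be good, let $b$ come within $\tau$ pairs of the maximum on $S^c$, and put $r=\|b-\widehat\beta\|$. Then $\widehat A_{S^c}(\widehat\beta)-\widehat A_{S^c}(b)\le C\tau/n^2$. Combining (A.14) with (2.1) gives

$$\omega_\mu(r)\le LK\{K+\tau+(m/m_*)^{1/2}\omega_\mu(r)\}.\tag{A.15}$$

Take $K=\lceil\log^2n\rceil$. For $m\le m_*/L_n$, the last term can be absorbed on the left, and so $r\le r_0:=L(1+\tau)^2n^{-2}$. By (2.1), an approximate full-sample fit also lies within $r_0$ of $\widehat\beta$. This proves statement 1. With $\tau=0$, it also proves statement 3.

Let $\mathcal P$ be the set of pairs whose indicator is nonconstant on the ball of radius $r_0$ about $\widehat\beta$. By Lemma 2(a), $|\mathcal P|\le L(1+\tau)^2$. For good $S$, the values of $\widehat A_S$ at the full and reduced fits differ by at most the number of pairs of $\mathcal P$ inside $S$, divided by $m_1m_0$. Since $\operatorname{ave}\widehat A_S(b)=\widehat A(b)$ for every $b$,

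$$|\Delta_m|\le\frac{|\mathcal P|}{n_1n_0}+n^{-10}.\tag{A.16}$$

This proves statement 2. □

### A.4 Proof of Theorem 2

For a unit vector $v\perp b$,

$$v^T\nabla\alpha_1(x;b)=\int_{b^Tw=b^Tx}v^T(x-w)g(w)\,dw.$$

This is strictly increasing as $x$ moves in the direction $v$. Since $f>0$, the matrix $V(b)$ is positive definite on $b^\perp$. This proves the positivity claims.

*Part (a).* Use coordinates $b\propto\beta_0+\theta$ with $\theta\perp\beta_0$, and put $Z=\nabla\varepsilon(\beta_0)$. The first-order condition for $\bar\beta$ and Lemma 4 give $\widehat\theta=H^{-1}Z+O(Ln^{-2/3})$ w.o.p. By Taylor expansion and Lemma 2, w.o.p.

$$A(\widehat\beta)=A(\beta_0)-\tfrac12Z^TH^{-1}Z+O(Ln^{-7/6}),$$

$$\widehat A(\widehat\beta)=\widehat A(\beta_0)+\tfrac12Z^TH^{-1}Z+O(Ln^{-7/6}).$$

The AUC is bounded and $Z$ has bounded moments, so we may take expectations. Since $n\mathrm E(Z^TH^{-1}Z)\to\kappa$, the first claim follows. For the second, use $\mathrm E(\mathrm{CV}_m)=\mathrm EA(\widehat\beta_{-S})$ and apply the first expansion to the training sample.

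*Parts (b) and (c).* Work on the events of Lemmas 2 and 4, with $m_*=(\mu n)^{2/3}$, and take a good $S$. Use coordinates $b\propto\bar\beta+\theta$ with $\theta\perp\bar\beta$, and put

$$\bar H=-\nabla^2\bar A(0),\qquad \delta=\frac{m^{1/2}}{\mu n},\qquad \delta_*=(\mu n)^{-2/3}.$$

Then $\|\bar H^{-1}\|\le L/\mu$, $\delta\le(m/n)^{1/2}$ and $\delta_*/\delta=(m_*/m)^{1/2}$.

Consider the maximizers of $\bar A_{S^c}$ and $\widehat A_{S^c}$. Compare each objective with its value at $\bar\beta$, using (A.4), (A.13) and Lemma 2(c). The distance $r$ of either maximizer from $\bar\beta$ satisfies

$$\mu r^2\le L(\mu\delta r+r^{1/2}/n+n^{-2}).$$

Hence their coordinates $\bar\theta_S$ and $\widehat\theta_S$ have norm at most $L\delta$. The first-order condition for $\bar A_{S^c}=\bar A-e_S$ gives

$$\bar\theta_S=-\bar H^{-1}\nabla e_S(0)+O(L\delta^2).$$

On the ball of radius $L\delta$, the Hessian of $\bar A_{S^c}$ is $-\bar H+O(L\mu\delta)$. Its eigenvalues are at most $-\mu/L$, because $m\le n/L_n$. The last argument in the proof of Lemma 4 then gives $\|\widehat\theta_S-\bar\theta_S\|\le L\delta_*$. Since also $\|\widehat\theta\|\le L\delta_*$,

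$$\widehat\theta-\widehat\theta_S=\bar H^{-1}\nabla e_S(0)+O\{L(\delta^2+\delta_*)\}.\tag{A.17}$$

Let $z_y$ be the held-out mean of $\nabla\alpha_y(\cdot\,;\bar\beta)$ in class $y$, minus its full-sample mean. Then $\|z_y\|\le Lm^{-1/2}$ and

$$\nabla\bar A_S(0)=z_1+z_0,\qquad \nabla e_S(0)=\sum_y\frac{m_y}{n_y-m_y}z_y.$$

On the same ball, $\nabla\bar A_S$ varies by at most $L(\mu+m^{-1/2})\delta$, and $R_S$ varies by at most $L(\delta^{1/2}/m+m^{-2})$. Therefore

$$\widehat A_S(\widehat\beta)-\widehat A_S(\widehat\beta_{-S})=(z_1+z_0)^T\bar H^{-1}\nabla e_S(0)+\mathrm{err},\tag{A.18}$$

where

$$\begin{aligned}|\mathrm{err}|&\le L\{m^{-1/2}(\delta^2+\delta_*)+\mu\delta^2+\delta^{1/2}/m+m^{-2}\}\\&\le\frac{L}{\mu n}\{(m/n)^{1/2}+(m_*/m)^{1/2}\}=o\{(\mu n)^{-1}\}.\end{aligned}$$

Now average over $S$. Sets that are not good contribute negligibly, because the main term in (A.18) is always at most $L/\mu$. Under uniform sampling of $S$, the vectors $z_1$ and $z_0$ are independent and centered, and

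$$\operatorname{ave}z_y^{\otimes2}=(m_y^{-1}-n_y^{-1})\widehat V_y,$$

where $\widehat V_y$ is the sample variance of $\nabla\alpha_y(\cdot\,;\bar\beta)$ in class $y$. It follows that

$$\mu n\Delta_m=\operatorname{tr}\Big\{(\bar H/\mu)^{-1}\sum_y\frac n{n_y}\widehat V_y\Big\}+o_p(1).$$

By the uniform law of large numbers, the sum equals $V(\bar\beta)+o_p(1)$. Under Assumption 2, $(\bar\beta,\bar H)\xrightarrow{p}(\beta_0,H)$. If $f=g$, Lemma 4 and the continuous mapping theorem give $(\bar\beta,\sqrt n\bar H)\xrightarrow{d}(b_G,H_G)$. This proves both limits for $\Delta_m$.

Finally, take $\mu=1$, so that $n^2/m=\delta^{-2}$. The change of coordinates contributes $O(L\delta^2)$ to (A.17). Hence

$$\widehat\Sigma_m=\bar H^{-1}\Big\{\sum_y\frac{n^2m_y}{m\,n_y(n_y-m_y)}\widehat V_y\Big\}\bar H^{-1}+o_p(1).$$

This converges in probability to $\Sigma_0$ when $m_1/m\to\rho$. □

### A.5 Proof of Corollary 1

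The held-out pair is independent of its training sample and $A\equiv1/2$, so $\mathrm E(\mathrm{CV}_2)=1/2$. By (A.2) and Lemma 2(c), $\sup|R|\le L/n$ w.o.p. Lemma 4 therefore gives

$$\sqrt n\{\widehat A(\widehat\beta)-1/2\}\xrightarrow{d}\max G.$$

The limit is almost surely positive, because $G(-b)=-G(b)$ and $G(b)$ has positive variance. Theorem 1 transfers this limit to $\mathrm{CV}_2$.

For the lower bound, use (A.15) with $m=2$, $\tau=0$ and $K=\lfloor n^{1/6}/L_1\rfloor$, where $L_1$ is a large power of $\log n$. Outside an event $F$ with $\Pr(F)\le Ln^{-1/6}$, every refit lies within $LK^4n^{-2}$ of $\widehat\beta$. The argument for (A.16) then gives $|\Delta_2|\le Ln^{-4/3}$ on $F^c$.

Put $Y=\mathrm{CV}_2-1/2$. Almost surely $\widehat A(\widehat\beta)\ge1/2$, so the positive limit above implies $\mathrm E(YI_{F^c})\ge n^{-1/2}/C$. As $\mathrm EY=0$, the Cauchy–Schwarz inequality yields

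$$n^{-1}/C\le\{\mathrm E(YI_F)\}^2\le\mathrm E(Y^2)\Pr(F).$$

This is the required lower bound.

For the upper bound, $\widehat A$ is an average, over matchings of cases to controls, of means of $\min(n_1,n_0)$ independent halfspace indicators. For a fixed Vapnik–Chervonenkis class, the uniform deviation of a mean of $k$ such terms has second moment $O(1/k)$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Jensen's inequality completes the proof. □

### A.6 Proof of Corollary 2

There are finitely many sub-panels, so fix one. Suppose, without loss of generality, that it omits biomarker $d$. We first show that $\Pr(|\widehat\beta_d|\le1/n)\to0$.

For $l<d$, let $E_l(t)$ be the event that every full-panel maximizer $b$ satisfies $b_l\ne0$ and $|b_d/b_l-t|\le n^{-3/4}$. Apply to all subjects the shear that replaces $x_l$ by $x_l-tx_d$. It maps $E_l(0)$ onto $E_l(t)$. It has unit Jacobian, and $|\lambda(x)-1|\le L|t|$ for $\|x\|\le M_n$.

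Take $t=kn^{-0.7}$ with $1\le k\le n^{0.1}$. The events $E_l(t)$ are disjoint, and Lemma 3 applies to both classes. Thus $\Pr\{E_l(0)\}=O(n^{-0.1})$.

By Proposition 1, with probability tending to one, all maximizers lie within $Ln^{-2}$ of one another. In that case $|\widehat\beta_d|\le1/n$ implies $E_l(0)$ for an index $l$ with $|\widehat\beta_l|\ge d^{-1/2}$. This proves the claim.

Every $b$ supported on the sub-panel therefore satisfies $\|b-\widehat\beta\|>1/n$, with probability tending to one. Proposition 1 with $K=\lceil\log^2n\rceil$ shows that the apparent AUC of the full panel then exceeds that of the sub-panel by at least $n^{-3/2}/L$. By Theorem 1, cross-validation changes each of them by at most $Ln^{-2}$, provided the sub-panel has at least two biomarkers.

For a single biomarker, only a sign is fitted. By asymptotic normality of the Mann–Whitney statistic, its empirical AUC is at least $n^{-1/2}/\log n$ away from $1/2$ with probability tending to one. Deletion changes it by $O(m/n)=O(n^{-2/3})$. The sign is therefore the same in every training sample, and the correction is zero. In both cases the strict ordering is preserved. □

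## References

Airola, A., T. Pahikkala, W. Waegeman, B. De Baets, and T. Salakoski (2011). An experimental comparison of cross-validation techniques for estimating the area under the ROC curve. *Computational Statistics & Data Analysis 55*, 1828–1844.

Beier, R. and B. Vöcking (2006). Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing 35*, 855–881.

Caponnetto, A. and A. Rakhlin (2006). Stability properties of empirical risk minimization over Donsker classes. *Journal of Machine Learning Research 7*, 2565–2583.

Chatterjee, S. (2019). A general method for lower bounds on fluctuations of random variables. *Annals of Probability 47*, 2140–2171.

Chen, Y. and Y. Huang (preprint). Maximizing area under the receiver operating characteristic curve for biomarker combination. *Statistica Sinica*, doi:10.5705/ss.202024.0195.

de la Peña, V. H. and S. J. Montgomery-Smith (1995). Decoupling inequalities for the tail probabilities of multivariate U-statistics. *Annals of Probability 23*, 806–816.

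Giné, E., R. Latała, and J. Zinn (2000). Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, pp. 13–38. Birkhäuser.

Groeneboom, P. (1989). Brownian motion with a parabolic drift and Airy functions. *Probability Theory and Related Fields 81*, 79–109.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model: the maximum rank correlation estimator. *Journal of Econometrics 35*, 303–316.

Huang, X., G. Qin, and Y. Fang (2011). Optimal combinations of diagnostic tests based on AUC. *Biometrics 67*, 568–576.

Jain, N. C. and M. B. Marcus (1975). Central limit theorems for C(S)-valued random variables. *Journal of Functional Analysis 19*, 216–231.

Kearns, M. and D. Ron (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation 11*, 1427–1453.

Kim, J. and D. Pollard (1990). Cube root asymptotics. *Annals of Statistics 18*, 191–219.

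Kutin, S. and P. Niyogi (2002). Almost-everywhere algorithmic stability and generalization error. In *Proceedings of the 18th Conference on Uncertainty in Artificial Intelligence*, pp. 275–282.

Montoya Perez, I., A. Airola, P. J. Boström, I. Jambor, and T. Pahikkala (2019). Tournament leave-pair-out cross-validation for receiver operating characteristic analysis. *Statistical Methods in Medical Research 28*, 2975–2991.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani (1987). Matching is as easy as matrix inversion. *Combinatorica 7*, 105–113.

Nachum, I., R. Urbanke, and T. Weinberger (2025). The structure of cross-validation error: stability, covariance, and minimax limits. arXiv:2511.03554.

Pepe, M. S., T. Cai, and G. Longton (2006). Combining predictors for classification using the area under the receiver operating characteristic curve. *Biometrics 62*, 221–229.

Shao, J. (1993). Linear model selection by cross-validation. *Journal of the American Statistical Association 88*, 486–494.

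Shao, J. and C. F. J. Wu (1989). A general theory for jackknife variance estimation. *Annals of Statistics 17*, 1176–1197.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica 61*, 123–137.

Smith, G. C. S., S. R. Seaman, A. M. Wood, P. Royston, and I. R. White (2014). Correcting for optimistic prediction in small data sets. *American Journal of Epidemiology 180*, 318–324.

Stone, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *Journal of the Royal Statistical Society, Series B 39*, 44–47.

van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
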